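\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Entangled Single-Sample Distributions: The Oracle Rate of Iterative Trimming and the Computational Threshold of Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer two questions about estimation from samples that each have their own unknown noise level. The main one concerns linear regression with standard Gaussian covariates in dimension $d$, when $m$ of the $n$ responses have small noise. Exponential-time estimators need only $m\approx d$, while known efficient ones need $m\approx d^{3/4}n^{1/4}$. Assuming subexponential hardness of Learning With Errors, we prove that both exponents are optimal, for every polynomial relation between $n$ and $d$. If $m\le d^{3/4-\theta}n^{1/4}$, no polynomial-time estimator improves on least squares by any constant factor, even when the good responses are polynomially more accurate than the rest. This is the conjecture of Compton and Schramm, with inverse-polynomial noise in place of zero noise. For mean estimation, we show that plain iterative trimming converges linearly to the oracle rate, for Gaussians with arbitrary covariances and any constant retained fraction. This answers a question of Yuan and Liang.
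\end{abstract}

\section{INTRODUCTION}

In the entangled single-sample setting one observes $n$ independent points, each from its own distribution, and estimates a parameter that the distributions share. Some points are accurate and others are very noisy, and nobody says which. \citet{YL} proved that iterative trimming withstands a small constant fraction of arbitrarily noisy points, in mean estimation and in linear regression. Their work leaves two questions.

The first is accuracy. Their bound for the mean is $\sqrt{d\lambda_{(m)}}$, where $m=\lceil\alpha n\rceil$ points are retained, $\alpha\ge4/5$, and $\lambda_{(m)}$ is the $m$-th smallest covariance norm. They ask whether it can be improved to the oracle bound $\sqrt{d\lambda_{(m)}/n}$. Theorem~\ref{thm:mean} gives $\sqrt{(d+\log n)\lambda_{(m)}/n}$ for their unmodified algorithm, for every constant $\alpha>0$ and all Gaussian covariances. It also has a dimension-free form with no logarithm.

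The second is how many accurate responses an efficient regression algorithm needs. Their algorithm needs a constant fraction. The estimator of \citet{PJL} needs only $O(d\log n)$, but takes time $n^{O(d)}$. \citet{CS} recently reached $d^{3/4}n^{1/4}$, up to logarithms, in polynomial time. They conjectured that this cannot be improved, and supported the conjecture with a statistical query bound.

Our main result, Theorem~\ref{thm:main}, proves a matching lower bound against all polynomial-time estimators under a standard lattice assumption. Suppose that $d\ll n\le\mathrm{poly}(d)$, the covariates are $\N(0,I_d)$, and the noise is
\[
(1-\alpha)\N(0,1)+\alpha\N(0,\sigma^2),\qquad \alpha\le (d/n)^{3/4}d^{-\theta},\qquad \sigma=1/\mathrm{poly}(n).
\]
Then every efficient estimator has error at least $(1-o(1))\sqrt{d/n}$. This is exactly the error of least squares, which makes no use of the accurate responses.

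The difficulty is the factor $d^{3/4}$. Lattice reductions naturally produce periodic noise. Averaging over the period leaves a spike at zero, but also a dip of equal mass around it. The result is not a mixture of centered Gaussians, and near the threshold the dip carries about $d$ nats of information, so it cannot be ignored. We fill it frequency by frequency. Low frequencies are simulated from a known point close to the regression vector, and higher ones from lattice equations with a very sparse secret. Both steps distort the covariates. We cancel the low-degree part of each distortion and hide the rest by a random rotation, which can conceal almost $d$ nats.

\section{RELATED WORK}

\noindent{\bf Entangled distributions.}
The model is due to \citet{CDKL}. Univariate rates were studied by \citet{PJL}, \citet{LY} and \citet{DLLZ}, and determined up to logarithms by \citet{CV}; see also \citet{HSS}. \citet{LY} prove consistency of a univariate iteration that clips points instead of discarding them. \citet{DKLP} obtain near-optimal multivariate rates by recursive dimension reduction. The contribution of Theorem~\ref{thm:mean} is that the trimming heuristic itself attains the oracle rate when $\alpha$ is constant.

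\smallskip
\noindent{\bf Robust regression.}
Iterative trimming is the concentration step of \citet{RV}. With oblivious outliers, consistency is known for a hard-thresholding iteration \citep{BJKK}, and for Huber regression once $m\gtrsim\sqrt{nd}$ \citep{DNS}. \citet{DGKLP} give a statistical query bound when the outlier law is unrestricted. The closest work is that of \citet{CS}, who identified the threshold and the hard instance that we use.

\smallskip
\noindent{\bf Hardness from lattices.}
Learning With Errors (LWE) was introduced by \citet{Regev} and brought to Gaussian problems by \citet{BRST}. \citet{GVV} proved hardness for sparse secrets, and used Gaussian preimage sampling and a random rotation, as we do. Lemma~\ref{lem:sparse} is a variant of their result. Its short proof combines the lossiness argument of \citet{GKPV} with a Gaussian decomposition as in \citet{BD} and \citet{KLSS}. The Hermite correlation bound in Lemma~\ref{lem:hide} is a standard tool \citep{DKS}.

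\section{MEAN ESTIMATION}

Let $x_i\sim\N(\mu^\star,\Sigma_i)$, $i\in[n]$, be independent points of $\R^d$ with unknown positive definite covariances.

\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, $\varphi$ for the standard normal density, and $\varphi_\eta$ for the density of $\N(0,\eta^2)$. The $j$-th smallest of the $\|\Sigma_i\|$ is $\lambda_{(j)}$, and the $j$-th smallest trace is $\mathrm{tr}_{(j)}$. The constant $C$ may change between occurrences. Other symbols are local to their section.

\subsection{Iterative Trimmed Mean Algorithm}

Fix $\alpha\in(0,1]$ and $m=\lceil\alpha n\rceil$. Let $M(\mu)$ be the average of the $m$ points nearest to $\mu$, with ties broken arbitrarily. The algorithm of \citet{YL} iterates $\mu_{t+1}=M(\mu_t)$.

In the proofs we take $\mu^\star=0$. Let $V(\mu)$ be the sum of the $m$ smallest values of $\|x_i-\mu\|^2$, and let $W(\mu)=(V(\mu)-V(0))/m$. Evaluating the set chosen at $\mu$ at another point $\nu$ gives
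\begin{equation}\label{eq:major}
W(\nu)\le W(\mu)+\|\nu-M(\mu)\|^2-\|\mu-M(\mu)\|^2 .
\end{equation}

Let $(x_i')$ be an independent copy of the sample. Let $\tilde R$ be the $m$-th smallest of the numbers $\max\{\|x_i-\mu^\star\|,\|x_i'-\mu^\star\|\}$, and put $R^2=\E\tilde R^2$. Then
\begin{equation}\label{eq:R}
R^2\le C(d+\log n)\lambda_{(m)},\qquad R^2\le\frac{2m'}{m'-m+1}\,\mathrm{tr}_{(m')}\quad(m\le m'\le n).
\end{equation}
The first bound takes a maximum over the $m$ best indices. The second holds because at least $m'-m+1$ of the $m'$ best indices have value at least $\tilde R$.

\subsection{Theoretical Guarantees}

We first show that an iteration moves toward the truth on average, whatever the covariances are.

\begin{lemma}\label{lem:drift}
Let $c=\alpha^2/11$. For all $\mu$ and all $a\ge1$,
\[
c\|\mu\|^2\le\E W(\mu)\le\|\mu\|^2,\qquad \E W(a\mu)-\E W(\mu)\ge c(a^2-1)\|\mu\|^2 .
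\]
\end{lemma}

\begin{proof}
Let $z\sim\N(0,1)$, and let $I$ be an interval with center $b\ge0$ and probability $p>0$. We claim that $\E[b-z\mid z\in I]\ge p^2b/11$. If $b\ge2/\sqrt p$, this follows from $\E[z\mid z\in I]\le1/\sqrt p$. Otherwise put $u=b-z$. Given $|u|$, the mean of $u$ is $|u|\tanh(b|u|)$. Also $|u|\ge p/2$ with conditional probability at least $1/2$. So the conditional mean is at least $\frac p4\tanh(bp/2)\ge3p^2b/32$, as $bp/2\le1$.

Now let $x\sim\N(0,\Sigma)$ and let $\mathcal B$ be a ball centered at $\mu$. Work in an eigenbasis of $\Sigma$. Given all coordinates but the $j$-th, $\mathcal B$ becomes an interval centered at $\mu_j$. Apply the claim, use Jensen's inequality, and sum over $j$:
\[
\E\big[\ip{\mu-x}{\mu}\one\{x\in\mathcal B\}\big]\ge \PP(x\in\mathcal B)^3\|\mu\|^2/11 .
\]
The point $x_i$ is selected at $\mu$ exactly when it lies in a ball around $\mu$ determined by the other points. The conditional probabilities $p_i$ of these balls satisfy $\sum_i\E p_i=m$. By Jensen's inequality again, $\E\ip{\mu-M(\mu)}{\mu}\ge c\|\mu\|^2$.

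Since $\frac{d}{dt}W(t\mu)=2\ip{t\mu-M(t\mu)}{\mu}$ almost everywhere, integration gives both lower bounds. The upper bound follows from \eqref{eq:major}, because $\E M(0)=0$ by symmetry.
\end{proof}

\begin{lemma}\label{lem:conc}
For every $s>0$, \ $\E\sup_{\|\mu\|\le s}|W(\mu)-\E W(\mu)|^2\le Cs^2(R^2+s^2)/(\alpha^2n)$.
\end{lemma}

\begin{proof}
By Jensen's inequality we may replace $\E W$ by $W'$, computed from the copy $(x'_i)$. Put $f_{\mu,r}(x)=(r^2-\|x-\mu\|^2)_+$ and
\[
V_t(\mu)=\max_{r\ge0}\Big\{mr^2-\sum_i\big[(1-t)f_{\mu,r}(x_i)+tf_{\mu,r}(x_i')\big]\Big\},
\]
so that $V_0=V$ and $V_1=V'$. Give the two samples weights $1-t$ and $t$. The maximum is attained at the smallest radius $r_t(\mu)$ for which the ball around $\mu$ has weight at least $m$. This radius is $1$-Lipschitz in $\mu$, and $r_t(0)\le\tilde R$.

For almost every $t$ we have $\partial_tV_t(\mu)=G(\mu,r_t(\mu))$, where $G(\mu,r)=\sum_i[f_{\mu,r}(x_i)-f_{\mu,r}(x_i')]$. Rounding $r_t(0)$ down to a multiple of $s$ gives
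\[
m\sup_{\|\mu\|\le s}|W-W'|\le2\max_{0\le j\le\tilde R/s}\ \sup_{\|\mu\|\le s,\ |r-js|\le2s}|G(\mu,r)-G(0,js)|.
\]
Swapping $x_i$ with $x_i'$ preserves the law of the data and the value of $\tilde R$. So we may insert independent random signs in the sum, condition on the data, and treat the two samples separately.

Let $L(x)=r^2-j^2s^2-\|\mu\|^2+2\ip x\mu$. Its constant term is at most $5s(\tilde R+s)$ in absolute value. The function $f_{\mu,r}-f_{0,js}$ equals $L$ on $\|x\|\le(j-3)s$ and vanishes on $\|x\|\ge(j+3)s$. On the shell between, it is $(a+L)_+-a_+$ with $a=j^2s^2-\|x\|^2$, a contraction of $L$.

The inner sums are partial sums when the points are sorted by norm. By Doob's inequality their supremum has second moment at most $Cns^2(\tilde R+s)^2$. If shell $j$ contains $n_j$ points, the contraction principle \citep[Theorem 4.12]{LT} bounds the second moment of its supremum by $Cn_js^2(\tilde R+s)^2$. Summing over $j$ completes the proof, since $\sum_jn_j\le6n$.
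\end{proof}

\begin{theorem}\label{thm:mean}
For each $\alpha\in(0,1]$ there is a constant $C$ such that the following holds. Let $\delta\in(0,1)$, $e=CR/\sqrt{\delta n}$, $B\ge e$ and $T=\lceil C\log(2B/e)\rceil$. With probability at least $1-\delta-CT/n$, from every start with $\|\mu_0-\mu^\star\|\le B$,
\[
\|\mu_t-\mu^\star\|\le e\qquad\text{for all }t\ge T .
\]
\end{theorem}

\begin{proof}
Put $e_0=e\sqrt c/2$ and $B'=3B/\sqrt c$. Apply Lemma~\ref{lem:conc} and Markov's inequality at the radii $s=2^je_0\le4B'$. With the stated probability,
\[
|W(\mu)-\E W(\mu)|\le\tfrac{c^2}{10}\max\{\|\mu\|,e_0\}^2\qquad\text{for all }\|\mu\|\le2B'.
\]
In this range $W(\mu)\le2\max\{\|\mu\|,e_0\}^2$, and $W(\mu)\ge\frac c2\|\mu\|^2$ when $\|\mu\|\ge e_0$. By \eqref{eq:major}, $W\le W(\mu_t)$ on the segment from $\mu_t$ to $\mu_{t+1}$. Hence $W\le2B^2$ along the whole path, which therefore never reaches norm $B'$.

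Suppose $e_0\le\|\mu\|\le B'$. Lemma~\ref{lem:drift} and \eqref{eq:major} give
\[
\tfrac32c^2\|\mu\|^2\le W((1+c)\mu)-W(\mu)\le2c\ip{\mu}{\mu-M(\mu)}+c^2\|\mu\|^2 .
\]
So $\|\mu-M(\mu)\|\ge c\|\mu\|/4$. Taking $\nu=M(\mu)$ in \eqref{eq:major} yields $W(M(\mu))\le(1-c^2/32)W(\mu)$. If instead $\|\mu\|<e_0$, then $W(M(\mu))\le2e_0^2$. Thus $W(\mu_t)\le2e_0^2$ for $t\ge T$, which implies $\|\mu_t\|\le e$.
\end{proof}

\begin{remark}
By \eqref{eq:R}, the error at constant confidence is $O(\sqrt{(d+\log n)\lambda_{(m)}/n})$. This is the bound requested by \citet{YL} whenever $d\ge\log n$. For any fixed $\alpha'\in(\alpha,1]$ the error is also $O(\sqrt{\mathrm{tr}_{(\lceil\alpha'n\rceil)}/n})$, in every dimension.
\end{remark}

\begin{remark}
Moment conditions alone are not enough when $\alpha<1$. Let $p=(1-\alpha)/2$. In one model every point is Bernoulli$(p)$. In another, each index is independently assigned either the point mass at $0$ or, with probability $p$, a mean-zero law with mass $1-n^{-2}$ at $1$. Both have $\lambda_{(m)}\le1$ with high probability. The data laws are within $1/n$ in total variation, and the means differ by $p$.
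\end{remark}

\section{LINEAR REGRESSION}

We observe $y_i=\ip{x_i}{\beta^\star}+\N(0,\sigma_i^2)$ with $x_i\sim\N(0,I_d)$, independently for $i\in[n]$. In the \emph{two-level model}, $\beta^\star\sim\N(0,I_d)$, and each $\sigma_i$ independently equals $\sigma$ with probability $\alpha$ and $1$ otherwise. We fix $\theta\in(0,\frac12]$ and $K>1$, and let $d\to\infty$ with
\begin{equation}\label{eq:regime}
n/d\to\infty,\qquad n\le d^K,\qquad n^{-K}\le\sigma\to0,\qquad 0<\alpha\le(d/n)^{3/4}d^{-\theta}.
\end{equation}
A quantity is \emph{negligible} if it is $d^{-\omega(1)}$. Let $\T=\R/\Z$. An LWE sample with secret $s\in\Z_q^\ell$ and noise rate $\iota$ is $(c,\ip cs/q+e)\in\Z_q^\ell\times\T$, with $c$ uniform and $e\sim\N(0,\iota^2)$.

\begin{assumption}\label{as:lwe}
There is $\kappa\in(\frac12,1)$ such that the following holds for every constant $C_0\ge3$ and all large $\ell$. For $\iota=\ell^{-C_0}$ and a prime $q\in[\ell^{C_0+1},2\ell^{C_0+1}]$, no circuit of size $2^{\ell^\kappa}$ distinguishes LWE samples with a uniform secret from uniform samples with advantage $2^{-\ell^\kappa}$.
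\end{assumption}

\begin{remark}
This is subexponential hardness of LWE with polynomial modulus, as used by \citet{GVV}. It is believed for every $\kappa<1$. By the reduction of \citet{Regev}, it follows from the corresponding quantum hardness of approximating worst-case lattice problems within polynomial factors. As usual for continuous problems, we describe the reduction with real arithmetic and exact sampling from explicit densities.
\end{remark}

\subsection{Sparse Equations}

Fix $a\in(1/\kappa,2)$, and put $\ell=\lceil(\log d)^a\rceil$, $k=\lceil\sqrt\ell\rceil$ and $D=d-1$. Let $C_0$ be large in terms of $K$ and $\theta$. Then
\begin{equation}\label{eq:k}
\mathrm{poly}(d)=2^{o(\ell^\kappa)},\qquad q^\ell=o\Big(\tbinom Dk\Big),\qquad(\log n)^{O(k)}=d^{o(1)} .
\end{equation}
Let $S$ be a uniformly random $k$-subset of $[D]$, with indicator vector $\one_S$. A \emph{sparse equation} is a pair $(A,B)$, with $A$ uniform on $\T^D$ and $B=\sum_{j\in S}A_j+e$ for an independent $e\sim\N(0,(k+1)^2\iota^2)$.

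\begin{lemma}\label{lem:sparse}
Under Assumption~\ref{as:lwe}, a $\mathrm{poly}(d)$-time algorithm given independent sparse equations finds $S$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Draw $c_1,\dots,c_D\in\Z_q^\ell$ uniformly and put $c_S=\sum_{j\in S}c_j$. A \emph{lossy equation} uses a fresh uniform $s$ and independent $E_0,\dots,E_D\sim\N(0,(k+1)\iota^2)$. It has $A_j=\ip{c_j}s/q+E_j$ and $B=\ip{c_S}s/q+E_0$. Given the $c_j$, lossy equations depend on $S$ only through $c_S$. So they reveal $S$ with probability at most $q^\ell/\binom Dk=o(1)$.

In a lossy equation $B=\sum_{j\in S}A_j+e$, where $e=E_0-\sum_{j\in S}E_j$ has variance $(k+1)^2\iota^2$. Given $(S,e)$, the vector $(E_1,\dots,E_D)$ is Gaussian with covariance $\iota^2((k+1)I-\one_S\one_S^\top)\succeq\iota^2I$. It is therefore $E'+E''$, with $E'\sim\N(0,\iota^2I)$ independent of $(S,e,E'')$.

So, after drawing $S,e,E''$ ourselves, we can assemble a lossy equation from the LWE samples $(c_j,\ip{c_j}s/q+E_j')$. The same procedure applied to uniform samples gives a sparse equation. A hybrid argument over the equations, together with \eqref{eq:k}, completes the proof.
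\end{proof}

These equations have only polylogarithmic precision. The Chinese remainder theorem improves this.

\begin{lemma}\label{lem:crt}
From $O(\log n)$ sparse equations one can compute a \emph{precise equation} $(A,B)$ with these properties. The vector $A$ is uniform on $\T^D$, and $B$ is within $\sigma/n^2$ of $B^*=\sum_{j\in S}A_j+e^*$. The error $e^*$ is independent of $A$, and is uniform on $\frac1N\Z/\Z$ for a random integer $N\le\mathrm{poly}(d)$. The law of $N$ does not depend on $S$, and $\PP(N=1)\ge d^{-\theta/4}$.
\end{lemma}

\begin{proof}
Take a sparse equation and a prime $P\in[\ell^{C_0-1},2\ell^{C_0-1}]$. Put $a_j=\lfloor PA_j\rfloor$ and $z=\lfloor PB-\frac{k-1}2\rfloor$ modulo $P$. Then $z-\sum_{j\in S}a_j=\lfloor Y+\frac12\rfloor$, where $Y$ is $Pe$ plus $k$ independent uniform variables on $[-\frac12,\frac12]$. The variable $Y$ is independent of $(a_j)$, symmetric and unimodal, with variance at most $k$. So the error vanishes with probability $\Omega(k^{-1/2})$.

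Multiply the equation by a uniform unit of $\Z_P$. Its error is now a mixture of the point mass at $0$, with weight at least $1/k$, and the uniform law on $\Z_P$.

Do this independently for $L=\lceil(K+3)\log n/\log\ell^{C_0-1}\rceil$ distinct primes, with product $Q\ge n^{K+3}$. Combine the results into one equation $((a_j),z)$ over $\Z_Q$. Its error is uniform on a subgroup of random order $N$, and $\PP(N=1)\ge k^{-L}\ge d^{-\theta/4}$ for large $C_0$. Output $A_j=(a_j+U_j)/Q$ and $B=z/Q$, with independent $U_j$ uniform on $[0,1)$. Then $|B-B^*|\le k/Q$.
\end{proof}

\subsection{The Reduction}

Put $\eta=\sqrt{d^{1-\theta}/n}$ and $\varsigma=d^{-\theta/2}$. By \eqref{eq:regime},
\begin{equation}\label{eq:eta}
\eta=\varsigma\sqrt{d/n}\le\varsigma,\qquad\alpha^2/\eta\le\varsigma\eta^2,\qquad\alpha/\eta\le\varsigma .
\end{equation}
Fix a multiple $J$ of $4$ with $J\ge8/\theta$. We write $\hat w(\omega)=\int w(t)e^{-i\omega t}dt$. The reduction has three ingredients.

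\paragraph{Low frequencies}
Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $b$ by $\hat b(\omega)=\chi(\eta\omega)$. Let $\tilde b$ be the restriction of $b$ to $[-\frac12,\frac12]$. Let $b_0$ be $\chi$ times the inverse transform of $\chi(\eta\omega)e^{\eta^2\omega^2/2}$. Rescale $\tilde b$ and $b_0$ to have integral $1$. Both inverse transforms are fixed Schwartz functions dilated to width $\eta$, so $b$, $\tilde b$ and $b_0*\varphi_\eta$ agree up to negligible errors in $L^1$. Define a probability density $f$ and a function $g$ by
\[
f=(1-2\alpha)\varphi+2\alpha b_0,\qquad g=-(f+\varphi)'/f .
\]
With $r=f/\varphi$ we have $g=2y+g_1$, where $g_1=y(1/r-1)-r'/r$. Differentiating gives
\begin{equation}\label{eq:g}
|r-1|+\eta^2|g_1'|\le C(\alpha+p),\qquad \eta|g_1|\le C(\alpha\eta|y|+p),\qquad p(y):=\frac{\alpha/\eta}{(1+|y|/\eta)^{2}} .
\end{equation}
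By \eqref{eq:eta}, $p=o(1)$ uniformly, and both bounds have norm $o(\eta)$ in $L^2(\varphi)$.

\paragraph{Combs}
Let $\gamma'$ have a fixed smooth density supported in $[1,2]$. Put $\gamma=\gamma_0\gamma'$ with $\gamma_0=k\log n/\eta$. By Poisson summation,
\[
\E\,\frac1{\gamma'}\sum_{j\in\Z}\delta_{j/\gamma'}=\sum_{l\in\Z}\E\, e^{2\pi il\gamma't}=1+\E[1/\gamma']\,\delta_0-H(t).
\]
Here $H$ is an even Schwartz function: it equals $1$ on $|t|<\frac12$, and the terms with $l\neq0$ decay rapidly in $lt$. Those terms have no frequency below $2\pi$, so $\hat H=\E[1/\gamma']$ on $(-2\pi,2\pi)$. With $N$ as in Lemma~\ref{lem:crt}, put
\[
\pi_1=\frac{2\alpha}{\E[1/(N\gamma)]}\le d^{-\theta/4+o(1)},\qquad w(t)=\pi_1\E H(N\gamma_0t)-2\alpha b(t).
\]
The two terms of $w$ have the same transform near the origin. Hence, for every fixed $j\ge0$,
\begin{equation}\label{eq:w}
\hat w=0\text{ on }|\omega|\le1/\eta,\qquad|\hat w^{(j)}|\le C_j\alpha\eta^j,\qquad\|\hat w\|_1\le d^{-\theta/4+o(1)} .
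\end{equation}

\paragraph{Waves}
Let $\mathrm{He}_J$ be the monic Hermite polynomial of degree $J$. For $|\nu|\ge1/(2\sqrt k)$ put
\[
\psi_\nu(z)=e^{-i\nu z}\big(1-\nu^{-J}\mathrm{He}_J(z)\big).
\]
Its Gaussian mean is zero, since $\E[e^{-i\nu z}\mathrm{He}_J(z)]=\nu^Je^{-\nu^2/2}$. To \emph{truncate} a function is to multiply it by $\one\{|z|\le\log n\}$ and subtract the Gaussian mean of the result. The truncation $\tilde\psi_\nu$ of $\psi_\nu$ is bounded by $M=(\log n)^{2J}$. Let $c_e=\E e^{2\pi ie}\ge\frac12$, where $e$ is the error of a sparse equation. Put $\pi_2=(2M)^k\|\hat w\|_1/(2\pi c_e)$. This is $o(1)$ by \eqref{eq:k} and \eqref{eq:w}.

Algorithm~\ref{alg} combines the three ingredients.

\begin{algorithm}[t]
\caption{Finding $S$ with a regression estimator $\hat\beta$}\label{alg}
\begin{enumerate}
\item Give each $i\in[n]$ type I or II by a fair coin. Draw $v^\circ$ uniformly from the sphere of radius $\eta$.
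\item For type I, draw $y_i'\sim f$ and $x_i\sim\N(g(y_i')v^\circ,I_d)$. Set $y_i=y_i'+\eta^2g(y_i')$.
\item Let $h=\sum_{\text{type I}}g(y_i')x_i$, let $\bar v$ be the projection of $v^\circ$ on $h$, and let $\tau=\|v^\circ-\bar v\|/\sqrt k$. Abort if $\|\bar v\|>2\varsigma\eta$. Draw a uniform linear isometry $O:\R^D\to h^\perp$.
\item For type II, pick one of three branches uniformly. Each gives a vector $\xi\in\R^D$, a covariate $x=O\xi+\N(0,1)\,h/\|h\|$, and a measure for $y$ of mass at most $1$. Draw $y$ from this measure. With the remaining probability, repeat the step afresh.
\begin{itemize}
\item \emph{Background.} Draw $\xi\sim\N(0,I_D)$. The measure has density $\varphi(y)-(\pi_1+\pi_2)\one\{|y|\le1\}$.
\item \emph{Comb.} Take a precise equation and draw $\gamma$. Draw each $\xi_j\sim\N(0,1)$ conditioned on $\gamma\tau\xi_j\equiv A_j\pmod 1$. Put mass $\pi_1/\gamma$ on each point of $\ip x{\bar v}+(B+\Z)/\gamma$ in $[-1,1]$.
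\item \emph{Wave.} Take a sparse equation and draw $\omega\sim|\hat w|/\|\hat w\|_1$. Draw each $\xi_j$ with density $\varphi(z)(1+\mathrm{Re}[\tilde\psi_{\tau\omega}(z)e^{-2\pi iA_j}]/M)$. The measure is supported on $[-1,1]$, with density
\[\pi_2\big(1+\mathrm{sgn}(\hat w(\omega))\cos(\omega(y-\ip x{\bar v})+2\pi B)\big).\]
\end{itemize}
\item Let $\varpi=\sqrt{(1-\sigma^2)/(1+\eta^2)}$ and $\beta_0\sim\N(0,I_d)$. Replace each $y_i$ by $\varpi y_i+\ip{x_i}{\beta_0}+\N(0,\sigma^2)$.
\item Compute $\hat\beta$ and the least squares estimate $\hat\beta^{\rm LS}$ on these data. Output the positions of the $k$ largest coordinates of $O^\top(\hat\beta-\hat\beta^{\rm LS})$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Guarantees}

The reduction does not know the following quantities, in which $y_i$ is the response before step 5:
\[
v=\bar v+\tau O\one_S,\qquad u=O\one_S/\sqrt k,\qquad\eps_i=y_i-\ip{x_i}v .
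\]
Write $X$ for the matrix of covariates, $\zeta=(O^\top x)_S\in\R^k$, and $\bar t$ for $\ip xv$ clipped to $[-\frac12,\frac12]$.

Given the type I pairs $(x_i,y_i')$, the density of $v^\circ$ on its sphere is proportional to $e^{\ip{v^\circ}h}$. Given also $\bar v$, both $v^\circ$ and $v$ are therefore uniform on the same sphere in $\bar v+h^\perp$. So we may regard the type I samples as generated from $v$.

Then $h=G^2v+G\,\N(0,I_d)$, where $G^2=\sum_{\text{type I}}g(y_i')^2=(2+o_P(1))n$ by \eqref{eq:g}. Since $1\ll n\eta^2\ll d$,
\begin{equation}\label{eq:vbar}
\bar v=(1+o_P(1))\frac{\eta^2}d\,h,\qquad\|\bar v\|=(\sqrt2+o_P(1))\varsigma\eta .
\end{equation}
Thus the reduction aborts with probability $o(1)$, and otherwise $\tau\ge\eta/(2\sqrt k)$.

We first identify the law of a type II sample.

\begin{lemma}\label{lem:law}
Use $B^*$ in place of $B$ in the comb branch, and condition on $S$ and on steps 1--3. The type II pairs $(x,\eps)$ are independent, and each is within negligible total variation of
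\begin{equation}\label{eq:II}
\N(0,I_d)(dx)\Big\{\big[\varphi(\eps+\bar t)-2\alpha\tilde b(\eps)+\Gamma(\eps,\zeta)\big]d\eps+2\alpha\,\delta_0(d\eps)\Big\}.
\end{equation}
The function $\Gamma$ depends on $\tau$, vanishes for $|\eps|>\frac12$, is uniformly $o(1)$, and has Gaussian mean zero in $\zeta$. In $L^2(d\eps\otimes\N(0,I_k))$ we have $\|\Gamma\|^2\le d^{o(1)}\varsigma\eta^2$, and the part of $\Gamma$ of Hermite degree below $J$ in $\zeta$ is negligible.
\end{lemma}

\begin{proof}
We compute the mean, given $x$, of each branch's measure on $|y|\le1$.

In the comb branch $\gamma\tau\ge\log n$. For a Gaussian $\xi$, the vector $\gamma\tau\xi$ is then uniform modulo $1$ up to a negligible error. So we may take $\xi$ Gaussian and $A=\gamma\tau\xi$. The atoms lie at $\eps\in(e^*+\Z)/\gamma$, and the mean measure is
\[
\pi_1+2\alpha\delta_0-\pi_1\E H(N\gamma_0\eps).
\]

In the wave branch $\xi$ is exactly Gaussian and independent of $\omega$. Given $(\xi,\omega)$ the $A_j$ are independent, and $e^{2\pi iA_j}$ has mean $\tilde\psi_{\tau\omega}(\xi_j)/(2M)$. Undoing the truncation costs a negligible error in $L^1$. The mean density then becomes
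\[
\pi_2+\frac1{2\pi}\int\hat w(\omega)\cos(\omega\eps)\prod_{j=1}^k\big(1-(\tau\omega)^{-J}\mathrm{He}_J(\zeta_j)\big)d\omega
=\pi_2+w(\eps)+\sum_{\emptyset\ne U\subseteq[k]}w_{|U|}(\eps)\prod_{j\in U}\mathrm{He}_J(\zeta_j),
\]
where $\hat w_l(\omega)=(-1)^l\hat w(\omega)(\tau\omega)^{-Jl}$.

By \eqref{eq:k} and \eqref{eq:w}, $\|\hat w_l^{(j)}\|_1\le d^{o(1)}\alpha\eta^{j-1}$ for every fixed $j$ and $1\le l\le k$. Hence
\[
|w_l(\eps)|\le d^{o(1)}\frac\alpha\eta(1+|\eps|/\eta)^{-j}.
\]
Let $\Gamma$ be the sum over $U$, restricted to $|\eps|\le\frac12$ and with each $\mathrm{He}_J$ truncated. These changes are negligible in $L^1$ and $L^2$. The stated properties of $\Gamma$ follow from \eqref{eq:k} and \eqref{eq:eta}.

Now add the three branches. The constants $\pi_1,\pi_2$ and the terms with $H$ cancel. The event $|\ip xv|>\frac12$ has negligible probability, and outside it the window $|y|\le1$ contains $|\eps|\le\frac12$. So the sum is the probability measure \eqref{eq:II}, up to a negligible error. In particular each attempt in step 4 succeeds with probability $\frac13+o(1)$.
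\end{proof}

Call \emph{experiment A} the reduction with type II samples drawn exactly from \eqref{eq:II}, taking $\Gamma=0$ instead of aborting. Call \emph{experiment B} the same process with $\Gamma=0$ always. In B the pairs $(x_i,\eps_i)$ are i.i.d.\ given $v$. The function $g$ was chosen so that the first-order effects of $v$ on the two types cancel.

\begin{lemma}\label{lem:cancel}
In experiment B, given $v$, a pair $(x,\eps)$ has density $1+\Lambda(\eps,z)$ with respect to $\N(0,I_d)\otimes P_0$, where $z=\ip xv/\eta$. The law $P_0$ is within negligible total variation of $(1-\alpha)\N(0,1+\eta^2)+\alpha\delta_0$. Moreover $\|\Lambda\|^2=o(\eta^2)$, and the part of $\Lambda$ of degree below $2$ in $z$ is negligible.
\end{lemma}

\begin{proof}
The component of $x$ orthogonal to $v$ is an independent standard Gaussian. For type I,
\[
(\eps,z)=(y'-\eta Z,\ Z+\eta g(y')),\qquad Z\sim\N(0,1).
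\]
By \eqref{eq:g} this map is a diffeomorphism, with Jacobian $1+\eta^2g'$. Let $\rho_1$ be the density of $(\eps,z)$ relative to $\varphi\otimes\varphi$. Let $\rho_2=\varphi(\eps+\eta z)/\varphi(\eps)$; clipping $\eta z$ changes $\rho_2$ negligibly in $L^2(\varphi\otimes\varphi)$.

With $\rho=(\rho_1+\rho_2)/2$, the law of $(\eps,z)$ is $\rho\,\varphi\otimes\varphi+\alpha(\delta_0-\tilde b)\otimes\varphi$. Its first marginal $P_0$ is $\frac12(f+\varphi)*\varphi_\eta+\alpha(\delta_0-\tilde b)$ up to a negligible error, which proves the claim about $P_0$. The continuous part of $P_0$ has density at least $\varphi/4$, and $\Lambda=0$ at the atom. So it suffices to bound $\rho-\E_z\rho$ in $L^2(\varphi\otimes\varphi)$. Its part of degree zero vanishes.

For a test function $F$, Gaussian integration by parts gives
\[
\ip{\rho_1+\rho_2}{zF(\eps)}=\eta\int fg\cdot(F*\varphi_\eta)-\eta\int(f+\varphi)\cdot(F*\varphi_\eta)'=0 .
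\]
So the part of degree one vanishes, apart from clipping.

For the norm, take the mean of $\rho_1$ under the type I law and integrate out $Z$:
\[
\|\rho_1\|^2=\frac1{\sqrt{1-\eta^2}}\int\frac{r^2}{1+\eta^2g'}\exp\Big\{\frac{\eta^2g^2}2+\frac{\eta^2(g-y)^2}{2(1-\eta^2)}\Big\}\varphi(y)\,dy .
\]
By \eqref{eq:g}, the factor multiplying $\varphi$ is $1+2(r-1)-\eta^2g'+\frac52\eta^2y^2$, up to $o(\eta^2)$ in $L^1(\varphi)$. We have $\int(r-1)\varphi=0$ and $\int g'\varphi=\int yg\varphi=2+o(1)$. Also $\|\rho_2\|^2=(1-2\eta^2)^{-1/2}$. Therefore
\begin{equation}\label{eq:rho}
\|\rho_1-1\|^2=(1+o(1))\eta^2,\qquad\|\rho_2-1\|^2=(1+o(1))\eta^2 .
\end{equation}
Finally, $\int ygf=2$ gives $\ip{\rho_1}{\eps z}=\eta$, while $\ip{\rho_2}{\eps z}=-\eta$. So $\rho_1-1-\eta\eps z$ and $\rho_2-1+\eta\eps z$ both have norm $o(\eta)$. Hence so does $\rho-1$.
\end{proof}

The next lemma shows that the remaining distortions are statistically invisible, even to someone who sees the noise.

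\begin{lemma}\label{lem:hide}
The laws of $(\text{types},X,\eps)$ in experiments A and B are at total variation $o(1)$. In both, $(X,\eps)$ is at total variation $o(1)$ from $(\N(0,I_d)\otimes P_0)^{\otimes n}$.
\end{lemma}

\begin{proof}
We use one second-moment bound twice. Consider at most $n$ samples that are i.i.d.\ given a random function $\Psi$, with density $1+\Psi(\eps,x)$ relative to a fixed law $\N(0,I_d)\otimes P$. Suppose that $\Psi$ depends on $x$ only through an orthogonal projection $\Pi x$, that $\|\Psi\|^2\le\eta^2$, and that its part of degree below $j$ in $x$ is negligible.

Let $(\Psi',\Pi')$ be an independent copy and let $\varrho=\|\Pi\Pi'\|$. The degree-$l$ parts of $\Psi$ and $\Psi'$ correspond to tensors in the ranges of $\Pi^{\otimes l}$ and $\Pi'^{\otimes l}$, so their correlation is at most $\varrho^l$. The $\chi^2$-divergence of the mixture from the product law therefore satisfies
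\begin{equation}\label{eq:second}
1+\chi^2\le\E\exp\big(n|\ip\Psi{\Psi'}|\big)\le(1+o(1))\,\E\exp\big(d^{1-\theta}\varrho^{\,j}\big).
\end{equation}

In experiment B take $\Psi=\Lambda$ and $j=2$. Then $\varrho$ is the overlap of two uniform directions, and the right side of \eqref{eq:second} tends to $1$. This proves the second claim for B. It remains to prove the first claim.

Split \eqref{eq:II} into a \emph{core} and a \emph{remainder}. The core has $\frac1{10}\one\{|\eps|\le\frac12\}$ in place of $\varphi(\eps+\bar t)$. The remainder has density $\varphi(\eps+\bar t)-\frac1{10}\one\{|\eps|\le\frac12\}$. Both are positive measures, and the core has mass $\frac1{10}$.

Let $\mathcal Z$ consist of the types, the set of core samples, and the pairs $(x_i,\eps_i)$ of all other samples. It has the same law in A and B. Given $\mathcal Z$, the core samples have a fixed product law in B. In A they are a mixture as above, with $|\Psi|\le C|\Gamma|$, $j=J$, and $\Pi$ the projection on $O\R^S$.

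Compare type I samples with the standard Gaussian law, and remainder samples with the case $\bar t=0$. By \eqref{eq:rho}, the mutual information between $v$ and $\mathcal Z$ is at most $Cn\eta^2=Cd^{1-\theta}$. Let $\mathcal G$ be the event that $\|\bar v\|\le2\varsigma\eta$ and that the posterior density at $v$, relative to the uniform law, is at most $\exp(d^{1-\theta/2})$. By Markov's inequality and \eqref{eq:vbar}, $\PP(\mathcal G)\to1$. So it suffices to bound \eqref{eq:second} with the hidden variables conditioned on $(\mathcal Z,\mathcal G)$, for those $\mathcal Z$ with $\PP(\mathcal G\mid\mathcal Z)\ge\frac12$.

The pair $(\mathcal Z,v)$ determines $h$ and $u$, and $\|u-v/\eta\|\le4\varsigma$ on $\mathcal G$. Given $(\mathcal Z,v)$, the space $O\R^S$ is spanned by $u$ and a uniform orthonormal $(k-1)$-frame in $\{h,u\}^\perp$. If $\varrho\ge s$, some two basis vectors of the two copies have overlap at least $s/k$. For $s\ge s_0=d^{-\theta/8}$, concentration on the sphere gives
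\[
\PP(\varrho\ge s)\le4\exp\Big(d^{1-\theta/2}-\frac{ds^2}{8k^2}\Big)+2k^2\exp\Big(-\frac{(d-2)s^2}{2k^2}\Big)\le\exp\Big(-\frac{ds^2}{10k^2}\Big).
\]
Since $k=d^{o(1)}$ and $\varrho^J\le\varrho^2$, the event $\varrho\ge s_0$ contributes $o(1)$ to \eqref{eq:second}. On its complement $d^{1-\theta}\varrho^J\le d^{-\theta}$. So $\chi^2\to0$.
\end{proof}

After step 5 the regression vector is $\beta^\star=\beta_0+\varpi v$, and the noise is $\varpi\eps_i+\N(0,\sigma^2)$. At a cost of $\eta$ in total variation, we take $\beta^\star\sim\N(0,I_d)$ independent of steps 1--4 in both experiments. By Lemmas~\ref{lem:cancel} and~\ref{lem:hide}, the data and $\beta^\star$ then follow the two-level model up to $o(1)$. The last lemma explains why any improvement on least squares reveals $u$.

\begin{lemma}\label{lem:decode}
Let $\Delta$ be a unit vector computed from $(X,\eps)$ and independent randomness. In experiment A:
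\begin{enumerate}
\item[(i)] $\ip\Delta v=o_P(\varsigma\eta)$;
\item[(ii)] $\|O^\top\Delta-\ip\Delta u\one_S/\sqrt k\|_\infty\le\varsigma/k$ with probability $1-o(1)$;
\item[(iii)] $\ip\Delta h=\ip\Delta{X^\top\eps}+o_P(\sqrt{nd})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence of A from B, with all hidden variables included, is at most $Cn\|\Gamma\|^2\le d^{1-3\theta/2+o(1)}$. For any event, $\PP_A\le(\mathrm{KL}+1)/\log(1/\PP_B)$. So for (i) and (ii) it suffices to show failure probability $\exp(-d^{1-\theta-o(1)})$ in B.

(i) Fix $t>0$. If $v$ were independent of $(X,\eps)$, the event $|\ip\Delta v|\ge t\varsigma\eta$ would have probability at most $2\exp(-t^2d^{1-\theta}/2)$. The density of B relative to the independent product law has second moment $(1+\|\Lambda\|^2)^n=\exp(o(d^{1-\theta}))$. Apply the Cauchy--Schwarz inequality.

(ii) Coordinate $j$ is the inner product of $\Delta$ with $O(e_j-\one\{j\in S\}\one_S/k)$. This vector has norm at most $1$. In B, given $(\Delta,v,h,S)$, its direction is uniform in $\{h,u\}^\perp$. The failure probability is at most $2d\exp(-(d-2)\varsigma^2/2k^2)$.

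(iii) Let $s_i=1$ for type I and $s_i=-1$ for type II. Let $\bar s_i=\E_B[s_i\mid\eps_i,z_i]$. Then
\[
h-X^\top\eps=\sum_{\text{type I}}\big(g(y_i')-2\eps_i\big)x_i+\sum_is_i\eps_ix_i .
\]
The first sum has the same law in A and B. The inner product of $\Delta$ with the second depends only on $(\text{types},X,\eps)$ and independent randomness. By Lemma~\ref{lem:hide} we may work in B.

Suppose the pairs $(a_i,z_i)$ are i.i.d.\ and independent of the components of the $x_i$ orthogonal to $v$. Then
\[
\E\Big\|\sum_ia_ix_i\Big\|^2\le nd\,\E a^2+n\,\E a^2z^2+n^2(\E az)^2 .
\]
This is $o(nd)$ if $\E a^2=o(1)$, $\E a^2z^2=O(1)$ and $\E az=O(\eta)$. For the first sum these conditions follow from \eqref{eq:g}: on type I, $a=g_1(y')+2\eta Z$, and $az$ has mean $\eta\E g^2-2\eta$. They also hold for $a=\bar s\eps$. Indeed $\E[\bar s\eps z]=\E[s\eps z]=O(\eta)$, and $\E|\bar s|$ is the total variation between the two types, which is $o(1)$.

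Finally, given $(v,X,\eps)$ and $\Delta$, the $s_i$ are independent with means $\bar s_i$. So $\sum_i(s_i-\bar s_i)\eps_i\ip\Delta{x_i}$ has conditional variance at most $\|X\|^2\max_i\eps_i^2=O_P(n\log n)=o_P(nd)$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:lwe} holds, and consider the two-level model in the regime \eqref{eq:regime}. For every polynomial-time estimator $\hat\beta$, even one that knows $\alpha$ and $\sigma$, and every constant $c\in(0,1)$,
\[
\PP\Big(\|\hat\beta-\beta^\star\|\le(1-c)\sqrt{d/n}\Big)\to0 .
\]
Least squares has error $(1+o_P(1))\sqrt{d/n}$, so it is asymptotically optimal among polynomial-time estimators.
\end{theorem}

\begin{proof}
With probability $1-o(1)$, Algorithm~\ref{alg} makes $O(n)$ attempts in step 4, so it runs in polynomial time.

We first compare it with experiment A. Replacing $B$ by $B^*$ moves each comb by at most $\sigma/(n^2\gamma)$. Since $B^*$ is uniform and independent of $\gamma$ and $\ip x{\bar v}$, an atom crosses $\pm1$ with probability $O(n^{-2})$ per attempt. Otherwise the responses move by at most $\sigma/n^2$, which the noise of step 5 turns into total variation $o(1)$. By Lemma~\ref{lem:law}, the algorithm therefore finds $S$ with the same probability as in experiment A, up to $o(1)$.

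By Lemma~\ref{lem:hide} and $n/d\to\infty$,
\[
\hat\beta^{\rm LS}-\beta^\star=X^\top\eps/n+o_P(\sqrt{d/n}),\qquad\|X^\top\eps\|=(1+o_P(1))\sqrt{nd}.
\]
This gives the claim about least squares.

Suppose now that $\|\hat\beta-\beta^\star\|\le(1-c)\sqrt{d/n}$, and discard an event of probability $o(1)$. Then $\hat\beta-\hat\beta^{\rm LS}$ has norm at most $2\sqrt{d/n}$, and its inner product with $X^\top\eps$ is at most $-(c-o(1))d$. Let $\Delta$ be its direction. By Lemma~\ref{lem:decode}(iii) and \eqref{eq:vbar},
\[
\ip\Delta{\bar v}\le-\Big(\frac c2-o(1)\Big)\frac{\eta^2}d\sqrt{nd}=-\Big(\frac c2-o(1)\Big)\varsigma\eta .
\]
Since $u=(v-\bar v)/\|v-\bar v\|$ and $\|v-\bar v\|\le\eta$, part (i) gives $\ip\Delta u\ge c\varsigma/3$. By part (ii), the coordinates of $O^\top\Delta$ are at least $c\varsigma/(3\sqrt k)-\varsigma/k$ on $S$ and at most $\varsigma/k$ elsewhere. As $k\to\infty$, the algorithm outputs $S$.

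So the algorithm finds $S$ with at least the probability in the theorem, minus $o(1)$. Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Suppose Assumption~\ref{as:lwe} holds, $n/d\to\infty$, $n\le d^K$ and $1\le m\le d^{3/4-\theta}n^{1/4}$. Let $\sigma_{(m)}$ be the $m$-th smallest noise level. No polynomial-time estimator attains error $n^K\sigma_{(m)}$ with probability $1/2$ for all $\beta^\star$ and all $\sigma_1,\dots,\sigma_n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with parameters $\theta/2$ and $K+1$, taking $\alpha=(d/n)^{3/4}d^{-\theta/2}$ and $\sigma=n^{-K-1}$. Since $\alpha n/m\to\infty$, we have $\sigma_{(m)}=\sigma$ with probability $1-o(1)$. Then $n^K\sigma_{(m)}=1/n\le\frac12\sqrt{d/n}$.
\end{proof}

\begin{remark}
We compare with known upper bounds. Suppose $\sigma_{(m)}\le1$ and $\|\beta^\star\|\le\mathrm{poly}(n)$; after rescaling, the instances of Corollary~\ref{cor} satisfy both with high probability. \citet[Theorem 1.5]{CS} attain error $O((nd^3/m^4)^{1/6}\log^5n)$ in polynomial time when $m\ge Cd^{3/4}n^{1/4}\log^5n$, and show that this rate is nearly minimax. A factor $d^\theta$ below that threshold, Corollary~\ref{cor} rules out every polynomial error bound. Yet \citet{PJL} attain error $O(n)$ in time $n^{O(d)}$ as soon as $m\ge Cd\log n$. So the whole range between $d\log n$ and $d^{3/4-\theta}n^{1/4}$ is statistically feasible and computationally hard. In particular, no efficient initialization or schedule makes iterative trimming succeed there.
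\end{remark}

\begin{remark}
Two cases remain open. Our proof needs $\sigma\ge1/\mathrm{poly}(n)$, so it does not cover the exactly noiseless form of the conjecture of \citet{CS}. It also leaves a window of width $d^{o(1)}$ around the threshold.
\end{remark}

\end{document}
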